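\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage,hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Propn}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\im}{{\sf i}\mkern1mu}
\newcommand{\Amap}{{\sf A}}
\newcommand{\Tmap}{{\sf T}}
\newcommand{\rR}{{\rm R}}
\newcommand{\rI}{{\rm I}}
\newcommand{\scp}[2]{\langle #1,\, #2 \rangle}
\newcommand{\myp}[1]{\medskip\noindent\textbf{#1} }
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\title{A Sharp Dithering Threshold for Worst-Case Localization\\ in Oversampled 1-bit Radar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how weak the dithering of a 1-bit \emph{Frequency Modulated Continuous Wave} (FMCW) radar can be. We consider noiseless scenes with $K$ targets on $N$ range bins, whose received signals have modulus at most one, and a dithering uniform on $[-\alpha,\alpha]$ in the real and imaginary channels. The usual guarantees take $\alpha=1$. If the random sampling times come from a grid with more than $4N$ points per ramp, the threshold for recovering all scenes is $\alpha=1/\sqrt2$. For any fixed $\alpha\in(1/\sqrt2,1]$, a convex program applied to the back projection of $M\gtrsim K\ln^4(2N)$ samples has error $O(\sqrt{K\ln(MN)/M})$, even though most samples may saturate one channel. For any fixed $\alpha<1/\sqrt2$, every non-adaptive acquisition and every decoder need a number of samples exponential in $K$ to reach a small constant error. When the sampling times are drawn from the whole ramp, the critical weight itself costs only a factor $\ln^2(2K)$ in the error. The oversampling factor four cannot be lowered.
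\end{abstract}

\section{Introduction}

Quantized compressive sensing estimates a sparse vector from coarsely digitized linear observations. In its 1-bit version, each observation is compared with a threshold. Drawing the thresholds at random, or \emph{dithering}, makes the comparator linear on average over the interval that the thresholds cover. Outside this interval the comparator saturates.

In radar processing, Feuillen, Xu, Vandendorpe and Jacques \cite{FXVJ} used this principle to localize $K$ targets with two antennas. Building on \cite{XJ}, they showed that projected back projection (PBP) has error $\sqrt{K/M}$, up to logarithms, when the dithering covers the full dynamic range of the signal. They also exhibited ambiguities in the absence of dithering, a subject pursued in \cite{FXLVJ}. Between these extremes, their experiment scales the dithering by a weight $\alpha\in[0,1]$, and finds $\alpha=0.55$ best for a noisy scene with two targets. Their theory covers only $\alpha=1$.

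In this article, we ask how far $\alpha$ can be lowered while keeping a guarantee for all scenes. We retain the noiseless model and the discretized ranges of \cite{FXVJ}. Our contributions are the following.

First, if the sampling grid is oversampled by a factor larger than four, the error decay of \cite{FXVJ} persists for every $\alpha>1/\sqrt2$ (Thm.~\ref{thm:upper}). The dithering power can thus be nearly halved. The decoder is convex and, like PBP, uses only the back projection of the bits. The key fact is deterministic: clipping the real and imaginary parts at such a level is a strongly monotone operation on peak-limited signals with positive frequencies, with a constant independent of $N$ and $K$. For continuously distributed sampling times, the guarantee extends to $\alpha=1/\sqrt2$ with a logarithmic loss.

Second, the value $1/\sqrt2$ cannot be improved. If $\alpha=1/\sqrt2-\epsilon$, one strong target can hide the presence and the angle of a cluster of weaker ones, of norm $c\epsilon^{3/2}$, until $M$ is exponential in $\epsilon K$ (Thm.~\ref{thm:lower}). This holds for every decoder and every non-adaptive choice of the sampling times and of a dithering bounded by $\alpha$. For continuous sampling, $\alpha\le0.7$ and $K$ large, we determine the order $K/\alpha$ of the exponent.

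Finally, we show that the oversampling factor four is needed (Prop.~\ref{prop:alias}), and we extend the threshold, for continuous sampling, to receivers with any number of comparators of distinct directions (Prop.~\ref{prop:planks}).

To the best of our knowledge, no such threshold was known. Classical sampling theorems for sign data let the reference signal dominate the input \cite{BarDavid}. The guarantees for uniform dithering with subgaussian or random circulant matrices \cite{DM1,DM2} take a range so wide that saturation is a tail event. Recovery from clipped but otherwise unquantized data has been studied for Fourier-sparse signals \cite{WW} and for Gaussian measurements \cite{FN}. Closest to our question, Alharbi et al.\ \cite{Alharbi} prove that a fixed finite frame allows stable declipping above its critical level, with a constant depending on the frame and the level. Abdalla, Freeman, Ramos and Taylor \cite{AFRT} find the sharp stability constant for random spherical measurements. It is of order $\lambda^{3/2}$ at a small clipping level $\lambda$, whatever the dimension, so that model has no threshold of the present kind.

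Several of our tools are classical. Inverting a saturating nonlinearity by monotonicity goes back to the companding theory of Landau and Miranker \cite{LM}, where the slope is bounded below. Our decoder minimizes a matching loss \cite{AHW,JN}, and its analysis uses the standard cone argument for $\ell_1$ penalties \cite{NRWY}. The vanishing mean of a product of analytic functions is the device of M.~Riesz \cite{Riesz} and of Helson and Szeg\H{o} \cite{HS}. Here we apply it with a multiplier built from the unknown signal.

The paper is organized as follows. Sec.~\ref{sec:model} and Sec.~\ref{sec:quant} describe the radar model and its quantization. Sec.~\ref{sec:upper} proves the recovery guarantee, Sec.~\ref{sec:lower} constructs the ambiguous scenes, and Sec.~\ref{sec:planks} treats other receivers. Three technical proofs are placed in the appendices.

\myp{Notations:} Bold symbols denote vectors and matrices, $\im=\sqrt{-1}$ and $[N]=\{1,\dots,N\}$. The real and imaginary parts of $w$ are $w_\rR=\Re w$ and $w_\rI=\Im w$. We equip $\bb C^N$ with the \emph{real} scalar product $\scp{\bs u}{\bs v}=\Re(\bs v^*\bs u)$. The $\ell_2$, $\ell_1$ and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$, and $\Sigma_K$ is the set of $K$-sparse vectors of $\bb C^N$, with $1\le K\le N$. We set $\sign 0=1$ and $\sign w=\sign w_\rR+\im\sign w_\rI$. The circle is $\bb T=\bb R/2\pi\bb Z$. The letters $C,c$ denote positive absolute constants that may change from line to line.

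\section{Radar System Model}
\label{sec:model}

This section recalls the linear model of \cite{FXVJ} in normalized units.

\myp{Received signal model:} After demodulation, a range profile $\bs x\in\bb C^N$ produces the signal
\[
f_{\bs x}(t)=\sum_{n=1}^N x_n e^{\im nt},\qquad t\in\bb T,
\]
where $t$ is the position along the frequency ramp and bin $n$ lies at $n$ times the range resolution. All ranges, hence all frequencies, are positive. Two antennas half a wavelength apart observe profiles related by $x_{2,n}=e^{\im\pi\sin\theta_n}x_{1,n}$, where $\theta_n$ is the angle of the target in bin $n$.

\myp{Sampling model:} For an integer $P\ge N$, let $\mu$ be the uniform probability on the $P$ multiples of $2\pi/P$ in $\bb T$. For $P=\infty$, let $\mu$ be the normalized Lebesgue measure. In both cases $\int|f_{\bs x}|^2\ud\mu=\|\bs x\|^2$, and we also write $\|\cdot\|$ for the norm of $L^2(\mu)$. The times $t_1,\dots,t_M$ are drawn independently from $\mu$, possibly on different ramps, and $\bs\Phi=(e^{\im nt_m})_{mn}\in\bb C^{M\times N}$.

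A grid of $P$ points has an unambiguous range $R_{\max}$ of $P$ bins. The condition $P>4N$ therefore says that all targets are closer than $R_{\max}/4$. It does not constrain $M$, which may be much smaller than $N$.

\myp{Scene model:} We normalize the dynamic range with the compact convex set
\[
\cl B=\{\bs x\in\bb C^N:\ |f_{\bs x}|\le1\ \text{on the support of }\mu\}.
\]
A \emph{scene} is a matrix $\bs X=(\bs x_1,\bs x_2)$ with $\bs x_1,\bs x_2\in\cl B\cap\Sigma_K$ and $|x_{1,n}|=|x_{2,n}|$ for all $n$. An estimate with $K$ nonzero rows and Frobenius error $\varepsilon$ detects every target with $|x_{1,n}|>\varepsilon$. It also gives the phase $\pi\sin\theta_n$ of that target, modulo $2\pi$, within $2\arcsin(\varepsilon/|x_{1,n}|)$.

\section{Quantizing Radar Observations with a Weighted Dithering}
\label{sec:quant}

Let $\xi_1,\dots,\xi_M$ be uniform on $[-1,1]+\im[-1,1]$, independent of each other and of the times. Given a weight $0<\alpha\le1$, antenna $p\in\{1,2\}$ records $\Amap(\bs x_p)$, where
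\begin{equation}
\label{eq:model}
\Amap(\bs x)=\alpha\sign(\bs\Phi\bs x+\alpha\bs\xi).
\end{equation}
For $\alpha=1$, this is the 1-bit regime of \cite{FXVJ} with quantization width $\delta=2$.

Let $\chi(u)=\max(-\alpha,\min(u,\alpha))$ for real $u$, and $\chi(w)=\chi(w_\rR)+\im\chi(w_\rI)$ for complex $w$. Averaging $\alpha\sign(w+\alpha\xi_m)$ over $\xi_m$ gives $\chi(w)$. The expectation of the back projection $\frac1M\bs\Phi^*\Amap(\bs x)$ is therefore the vector $\Tmap(\bs x)$ with entries
\[
\Tmap(\bs x)_n=\int\chi(f_{\bs x}(t))\,e^{-\im nt}\ud\mu(t),\qquad n\in[N].
\]
If $\alpha=1$, then $\Tmap$ is the identity on $\cl B$, which is why PBP works. If $\alpha<1$, the first basis vector satisfies $\Tmap(\alpha\bs e_1)=\alpha\bs e_1$ but $\scp{\Tmap(\bs e_1)}{\bs e_1}<1$. PBP then has a bias that no fixed gain removes.

The back projection nevertheless concentrates around $\Tmap(\bs x)$. The following variant of the limited projection distortion of \cite{XJ} is proved in App.~\ref{app:lpd}.

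\begin{Propn}
\label{prop:lpd}
There is an absolute constant $C_1$ with the following property. Let $0<\eta<1$ and
\begin{equation}
\label{eq:nu}
M\ge C_1K\big(\ln^4(2N)+\ln\tfrac2\eta\big),\qquad
\nu:=C_1\sqrt{\frac{K\ln(2MN)+\ln(2/\eta)}{M}}.
\end{equation}
Then, with probability at least $1-\eta$,
\begin{equation}
\label{eq:lpd}
\big|\scp{\tfrac1M\bs\Phi^*\Amap(\bs x)-\Tmap(\bs x)}{\bs v}\big|\le\nu\|\bs v\|
\qquad\text{for all }\bs x,\bs v\in\Sigma_K.
\end{equation}
\end{Propn}

\section{2D Target Localization down to the Threshold}
\label{sec:upper}

To remove the bias of PBP, we invert $\Tmap$. This map is the gradient of the convex function
\[
H(\bs u)=\int\big[\psi(\Re f_{\bs u})+\psi(\Im f_{\bs u})\big]\ud\mu,\qquad \psi(u)=\int_0^u\chi(v)\ud v.
\]
With $\bs b_p=\frac1M\bs\Phi^*\Amap(\bs x_p)$, we compute
\begin{equation}
\label{eq:decoder}
\tilde{\bs x}_p\in\arg\min_{\bs u\in\cl B}\ H(\bs u)-\scp{\bs b_p}{\bs u}+\frac{2\nu}{\sqrt K}\|\bs u\|_1 .
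\end{equation}
For finite $P$, this is a second-order cone program with $O(P)$ variables. As in \cite{FXVJ}, the estimate $\hat{\bs X}$ is then obtained by keeping the $K$ rows of $(\tilde{\bs x}_1,\tilde{\bs x}_2)$ with the largest norms. The values of the dithering are not used.

\begin{Thm}
\label{thm:upper}
Let $\tau=2\alpha^2-1$, and let $c_0>0$ be a small enough absolute constant. Consider any of the following cases:
\begin{itemize}
\item[(a)] $4N<P\le\infty$, $\tau>0$, and $\kappa=\tau^2$;
\item[(b)] $P=\infty$, $\tau>0$, and $\kappa=1/\ln^{2}(1+2/\tau)$;
\item[(c)] $P=\infty$, $\tau\ge-c_0/(K\ln(2K))$, and $\kappa=1/\ln^{2}(2K)$.
\end{itemize}
Under \eqref{eq:nu}, with probability at least $1-\eta$, all scenes $\bs X$ satisfy
\[
\|\hat{\bs X}-\bs X\|_F\le C\nu/\kappa .
\]
\end{Thm}

The theorem rests on the following deterministic property. Its first two cases involve no sparsity.

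\begin{Propn}
\label{prop:mono}
Let $\bs x,\bs x'\in\cl B$ and $\bs d=\bs x'-\bs x$. In cases (a) and (b),
\begin{equation}
\label{eq:mono}
\scp{\Tmap(\bs x')-\Tmap(\bs x)}{\bs d}\ge c\,\kappa\,\|\bs d\|^2 .
\end{equation}
In case (c), the same holds provided $\|\bs d\|_1\le5\sqrt K\|\bs d\|$.
\end{Propn}

When $\alpha>1/\sqrt2$, a point of the unit disc never saturates both channels. This alone does not give \eqref{eq:mono}, since at most times only one real component of a perturbation may be visible. We measure the visible energy of a perturbation $h$ of a signal $f$ by
\[
\cl E_f(h)=\int\big(\bs1_{\{|f_\rR|\le\alpha\}}\,h_\rR^2+\bs1_{\{|f_\rI|\le\alpha\}}\,h_\rI^2\big)\ud\mu .
\]
The next lemma controls the invisible components by the visible ones.

\begin{Lem}
\label{lem:mult}
Let $f,h,W$ be continuous complex functions on the support of $\mu$, let $F$ be a measurable set, and let $0<\gamma\le L$. Assume that $\int Wh^2\ud\mu=0$, that $|W|\le L$, and that outside $F$
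\[
|f_\rR|>\alpha\ \Rightarrow\ W_\rR\ge\gamma,\qquad\quad |f_\rI|>\alpha\ \Rightarrow\ W_\rR\le-\gamma .
\]
Then
\[
\gamma\|h\|^2\le2L\|h\|\sqrt{\cl E_f(h)}+2L\int_F|h|^2\ud\mu .
\]
\end{Lem}

\begin{proof}
Let $V$ be the integrand of $\cl E_f(h)$. Expanding $\Re(Wh^2)=W_\rR(h_\rR^2-h_\rI^2)-2W_\rI h_\rR h_\rI$ gives two expressions,
\[
\Re(Wh^2)=W_\rR|h|^2-2h_\rI\,\Im(Wh)=-W_\rR|h|^2+2h_\rR\,\Re(Wh).
\]
We claim that, outside $F$,
\begin{equation}
\label{eq:pointwise}
\Re(Wh^2)\ge\gamma|h|^2-2L|h|\sqrt V .
\end{equation}
There, the hypotheses prevent both channels from saturating together. If $|f_\rR|>\alpha$, then $V=h_\rI^2$ and the first expression gives \eqref{eq:pointwise}. If $|f_\rI|>\alpha$, then $V=h_\rR^2$ and the second one does. Otherwise $V=|h|^2$, and $\Re(Wh^2)\ge-L|h|^2\ge(\gamma-2L)|h|^2$. This last bound also holds on $F$. We conclude by integrating and using the Cauchy--Schwarz inequality.
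\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:mono}]
Let $h=f_{\bs d}$. For real $u,v$, we have $\chi(u+v)-\chi(u)=v\int_0^1\bs1_{\{|u+rv|\le\alpha\}}\ud r$. Hence
\begin{equation}
\label{eq:segment}
\scp{\Tmap(\bs x')-\Tmap(\bs x)}{\bs d}=\int_0^1\cl E_{f_{\bs x+r\bs d}}(h)\ud r .
\end{equation}
Since $\cl B$ is convex, it suffices to show that $\cl E_f(h)\ge c\kappa\|h\|^2$ for every $f=f_{\bs u}$ with $\bs u\in\cl B$. Put $a=\Re(f^2)$ and $b=1-|f|^2\ge0$. From $a=2f_\rR^2-1+b$ and $-a=2f_\rI^2-1+b$, we get
\begin{equation}
\label{eq:caps}
|f_\rR|>\alpha\ \Rightarrow\ a>\tau+b,\qquad\quad|f_\rI|>\alpha\ \Rightarrow\ -a>\tau+b .
\end{equation}

\emph{Case (a).} Take $W=f^2$. The frequencies of $f^2h^2$ lie between $4$ and $4N<P$, so its integral vanishes. By \eqref{eq:caps}, Lemma~\ref{lem:mult} applies with $F=\emptyset$, $\gamma=\tau$ and $L=1$. It gives $\cl E_f(h)\ge\tau^2\|h\|^2/4$.

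\emph{Case (b).} For $0<s\le1$, take $W=\arctan\big(f^2/(1+s)\big)$. The Taylor series of the arctangent converges uniformly here. Thus $Wh^2$ has only positive frequencies, $\int Wh^2\ud\mu=0$, and
\[
|W|\le L_s:=\artanh\frac1{1+s}=\frac12\ln\Big(1+\frac2s\Big).
\]
We use the identity
\begin{equation}
\label{eq:arctan}
\Re\arctan z=\frac12\arctan\frac{2\Re z}{1-|z|^2},\qquad|z|<1 .
\end{equation}
For $z=f^2/(1+s)$, we have $\Re z=a/(1+s)$ and $1-|z|^2\le2(1-|z|)=2(s+b)/(1+s)$. So $W_\rR$ has the sign of $a$, and
\begin{equation}
\label{eq:WR}
|W_\rR|\ge\frac12\arctan\frac{|a|}{s+b}.
\end{equation}
Choose $s=\tau$. By \eqref{eq:caps} and \eqref{eq:WR}, the lemma applies with $F=\emptyset$, $\gamma=\pi/8$ and $L=L_\tau$. This gives $\cl E_f(h)\ge(\pi/8)^2\kappa\|h\|^2$.

\emph{Case (c).} Keep the same form of $W$, now with $s=c_0/(K\ln(2K))$, so that $\tau\ge-s$. We discard the times at which $f$ is close to one of the four points $(\pm1\pm\im)/\sqrt2$, namely
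\[
F=\{t:\ |1+f(t)^4|\le5s\}.
\]
The function $(1+5s+f^4)^{-1}$ has positive real part, and its integral is $(1+5s)^{-1}\le1$ by the geometric series. On $F$, the number $1+5s+f^4$ lies in the disc with center and radius $5s$, so its reciprocal has real part at least $1/(10s)$. Hence $\mu(F)\le10s$.

Outside $F$, we have
\[
25s^2<|1+f^4|^2=(1-|f|^4)^2+4a^2\le4(a^2+b^2).
\]
Suppose that $|f_\rR|>\alpha$ at such a time, so that $a>b-s$ by \eqref{eq:caps}. If $a\le s$, then $|a|\le s$ and $b<2s$, which contradicts the last display. Thus $a>s$ and $s+b<3a$. If $|f_\rI|>\alpha$, the same argument applies to $-a$. By \eqref{eq:WR}, the lemma applies with $\gamma=\frac12\arctan\frac13$ and $L=L_s$.

Finally, $|h|^2\le\|\bs d\|_1^2\le25K\|h\|^2$. Therefore
\[
2L_s\int_F|h|^2\ud\mu\le250Ks\ln(1+2/s)\,\|h\|^2\le\tfrac\gamma2\|h\|^2
\]
for every $K\ge1$, once $c_0$ is small enough. The lemma gives $\cl E_f(h)\ge\gamma^2\|h\|^2/(16L_s^2)$, and $L_s\le C\ln(2K)$.
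\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Assume \eqref{eq:lpd} and drop the antenna index. Let $\bs d=\tilde{\bs x}-\bs x$ and $\bs r=\bs b-\Tmap(\bs x)$. The $K$ largest entries of $\bs r$ have $\ell_2$-norm at most $\nu$, so the others have modulus at most $\nu/\sqrt K$. Hence
\[
\scp{\bs r}{\bs d}\le\nu\|\bs d\|+\nu\|\bs d\|_1/\sqrt K .
\]
The optimality of $\tilde{\bs x}$ in \eqref{eq:decoder} and the sparsity of $\bs x\in\cl B$ give
\[
\scp{\Tmap(\tilde{\bs x})-\bs b}{\bs d}\le\frac{2\nu}{\sqrt K}\big(\|\bs x\|_1-\|\tilde{\bs x}\|_1\big)\le\frac{2\nu}{\sqrt K}\big(2\sqrt K\|\bs d\|-\|\bs d\|_1\big).
\]
Adding these two inequalities yields
\[
\scp{\Tmap(\tilde{\bs x})-\Tmap(\bs x)}{\bs d}+\nu\|\bs d\|_1/\sqrt K\le5\nu\|\bs d\| .
\]
The first term is nonnegative by \eqref{eq:segment}, so $\|\bs d\|_1\le5\sqrt K\|\bs d\|$. Prop.~\ref{prop:mono} now applies in all three cases and gives $\|\bs d\|\le C\nu/\kappa$. Since $\hat{\bs X}$ is a closest matrix to $(\tilde{\bs x}_1,\tilde{\bs x}_2)$ with at most $K$ nonzero rows, the final thresholding at most doubles the Frobenius error.
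\end{proof}

\section{Localization Ambiguities below the Threshold}
\label{sec:lower}

We now show that neither the weight $1/\sqrt2$ nor the oversampling factor four can be lowered. We allow more general acquisitions than \eqref{eq:model}. An \emph{$\alpha$-design} consists of times $t_m\in\bb T$ and of values $\zeta_{mp}\in[-\alpha,\alpha]+\im[-\alpha,\alpha]$, for $m\in[M]$ and $p\in\{1,2\}$. They may be deterministic or have any joint law, but they do not depend on the scene. The decoder knows them and receives the $4M$ bits contained in the numbers $\sign(f_{\bs x_p}(t_m)+\zeta_{mp})$.

\myp{A. Hidden targets:} Below $1/\sqrt2$, a strong target saturates both channels on an arc of the ramp. A cluster of weaker targets can concentrate its echo on that arc.

\begin{Thm}
\label{thm:lower}
Let $0<\alpha<1/\sqrt2$, $\epsilon=1/\sqrt2-\alpha$ and $2\le K\le N$. For every $\alpha$-design, there are deterministic vectors $\bs x,\bs y$, with disjoint supports in $[K]$ and $\|\bs y\|\ge c\epsilon^{3/2}$, such that the matrices
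\begin{equation}
\label{eq:family}
(\bs x+\omega_1\bs y,\ \bs x+\omega_2\bs y),\qquad\omega_1,\omega_2\in\bb C,\quad|\omega_1|=|\omega_2|\le1,
\end{equation}
are scenes, and all produce the same bits with probability at least $1-CMe^{-c\epsilon K}$.

If $K\ge e^{C/\alpha}$, the statement also holds with $\|\bs y\|\ge c\alpha\epsilon^{3/2}$ and probability at least $1-CMe^{-c\epsilon K/\alpha}$.
\end{Thm}

Within the family \eqref{eq:family}, the targets of $\bs y$ may be absent, or present at any common angle. On the event of the theorem, every decoder errs by at least $\|\bs y\|$ on one of the two scenes $(\bs x+\bs y,\bs x\pm\bs y)$, which have the same ranges and amplitudes. The cluster is provided by the following lemma, proved in App.~\ref{app:bump}.

\begin{Lem}
\label{lem:bump}
Let $0<\rho\le1$, $2\le K\le N$ and $t_0\in\bb T$. There is a vector $\bs y$ supported in $\{2,\dots,K\}$ such that $\|\bs y\|_1\le\rho$, $\|\bs y\|\ge\rho^{3/2}/11$, and $|f_{\bs y}(t)|\le\rho\,e^{2-\rho K/20}$ whenever $t$ is at distance at least $2\rho$ from $t_0$.
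\end{Lem}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Let $g$ and $h=f_{\bs y}$ be trigonometric polynomials with disjoint spectra in $[K]$, with $y_1=0$. Suppose that, for some $\rho,\beta>0$ and at every $t\in\bb T$,
\begin{equation}
\label{eq:hide}
|g|\le1-2\rho,\qquad|h|\le\rho,\qquad\text{and}\qquad
\Big(\ |h|\le\beta\rho\ \text{ or }\ \min(|g_\rR|,|g_\rI|)>\alpha+2\rho\ \Big).
\end{equation}
Define $\bs x$ by $f_{\bs x}(t)=g(t)+ze^{\im t}$, with $|z|\le\rho$. All matrices \eqref{eq:family} are then scenes.

If the second alternative of \eqref{eq:hide} holds at $t_m$, both channels saturate and the bits do not depend on $\omega_p$. Otherwise, the real bit of antenna $p$ can depend on $\omega_p$ only if
\[
\big|\Re\big(g(t_m)+ze^{\im t_m}+\zeta_{mp}\big)\big|\le\beta\rho .
\]
This confines $z$ to a strip of width $2\beta\rho$, which covers a fraction at most $4\beta/\pi$ of the disc $|z|\le\rho$. The imaginary bit is similar. Take $z$ uniform in this disc and independent of the design. The probability that it lies in one of these at most $4M$ strips is at most $16M\beta/\pi$. By Fubini's theorem, the same bound holds for some fixed $z$.

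It remains to satisfy \eqref{eq:hide}. Take $\rho=\epsilon/7$, $g(t)=(1-2\rho)e^{\im t}$, and $\bs y$ from Lemma~\ref{lem:bump} with $t_0=\pi/4$. For $|t-\pi/4|\le2\rho$,
\[
\min(g_\rR,g_\rI)\ge1/\sqrt2-4\rho=\alpha+3\rho .
\]
Thus \eqref{eq:hide} holds with $\beta=e^{2-\epsilon K/140}$, which proves the first statement. For $\alpha\ge1/200$, the second statement follows by changing the constants. For smaller $\alpha$, App.~\ref{app:small} constructs a pair satisfying \eqref{eq:hide} with $\|\bs y\|\ge\alpha/2$ and $\beta\le e^{-cK/\alpha}$.
\end{proof}

In the first construction, $\bs x$ is a single target and $\|\bs x\|_1+\|\bs y\|_1\le1$. The threshold is therefore unchanged if the dynamic range is defined by the sum of the target amplitudes.

The transition is also narrow. Take $P=\infty$, $N$ polynomial in $K$, and a required error $K^{-3/2}$. At $\alpha=1/\sqrt2-c/(K\ln(2K))$, polynomially many samples suffice by Thm.~\ref{thm:upper}(c). At $\alpha=1/\sqrt2-(\ln K)^2/K$, they do not, by Thm.~\ref{thm:lower}.

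\myp{B. Order of the exponent:} With continuous sampling, exponentially many samples are enough at every positive weight.

\begin{Propn}
\label{prop:exp}
Let $P=\infty$ and $0<\alpha\le1$. On the event \eqref{eq:lpd}, any two scenes with the same observations \eqref{eq:model} satisfy $\|\bs X'-\bs X\|_F\le e^{CK/\alpha}\nu$.
\end{Propn}

\begin{proof}
We use the Tur\'an--Nazarov inequality \cite{Nazarov}: if $g$ is a trigonometric polynomial with at most $k$ nonzero terms and $\mu(E)>0$, then $\sup_{\bb T}|g|\le(C/\mu(E))^{k-1}\sup_E|g|$.

Let $f=f_{\bs u}$ with $\bs u\in\cl B$, and $E=\{|f_\rR|\le\alpha\}$. Define $U(w)=\cos\frac{\pi w_\rR}{2\alpha}\cosh\frac{\pi w_\rI}{2\alpha}$ for $|w_\rR|\le\alpha$, and $U(w)=0$ elsewhere. This function is continuous, nonnegative, and harmonic where it is positive, so it is subharmonic. Since $f$ is the boundary value of a polynomial vanishing at the origin,
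\[
1=U(0)\le\int U(f)\ud\mu\le e^{\pi/(2\alpha)}\mu(E).
\]

Let $\bs d=\bs x_p'-\bs x_p$ and $h=f_{\bs d}$. Then $h_\rR$ has at most $4K$ terms and $\|h_\rR\|^2=\|\bs d\|^2/2$. By Markov's inequality, $h_\rR^2\le2\cl E_f(h)/\mu(E)$ on a subset of $E$ of measure at least $\mu(E)/2$. The Tur\'an--Nazarov inequality on this subset gives $\cl E_f(h)\ge e^{-CK/\alpha}\|\bs d\|^2$.

Now split $\bs d$ into two $K$-sparse vectors with disjoint supports, and apply \eqref{eq:lpd} at $\bs x_p$ and $\bs x_p'$, which have the same back projection. With \eqref{eq:segment}, we obtain
\[
e^{-CK/\alpha}\|\bs d\|^2\le\scp{\Tmap(\bs x_p')-\Tmap(\bs x_p)}{\bs d}\le2\sqrt2\,\nu\|\bs d\| .\qedhere
\]
\end{proof}

Let $P=\infty$, $\alpha\le0.7$ and $e^{C/\alpha}\le K\le N$. Denote by $M^\star$ the least $M$ for which some $\alpha$-design and some decoder estimate all scenes within $c\alpha$, with probability at least $1/2$. Thm.~\ref{thm:lower} and Prop.~\ref{prop:exp} show that
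\[
e^{cK/\alpha}\le M^\star\le e^{CK/\alpha}\ln^4(2N).
\]

\myp{C. Targets at a quarter of the maximal range:} The range $R_{\max}/4$ serves in \cite{FXVJ} to illustrate the artifacts of the non-dithered scheme. It causes an exact ambiguity at every weight below one.

\begin{Propn}
\label{prop:alias}
Let $P\ge8$ be a multiple of four, $N\le P\le4N$ and $\alpha<1$. There are distinct scenes that produce the same bits under every $\alpha$-design with times on the grid, whatever $M$. If $P<4N$ and $K\ge3$, they can be chosen to differ only in the angles of two targets of amplitude $(1-\alpha)/5$.
\end{Propn}

\begin{proof}
On the grid, $e^{\im Pt/4}\in\{\pm1,\pm\im\}$. If $r(t)$ is real with values in $(\alpha,1]$, then one component of $r(t)e^{\im Pt/4}$ vanishes and the other saturates. The bits therefore do not depend on $r$. Constant functions $r$ give the first claim.

For the second, let $\rho=(1-\alpha)/5$ and $r(t)=1-2\rho+\rho\omega e^{\im t}+\rho\bar\omega e^{-\im t}$, with $|\omega|=1$. This describes three targets, in bins $P/4$ and $P/4\pm1$. Fix $\omega=1$ on the first antenna and let $\omega$ vary on the second.
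\end{proof}

The simulations of \cite{FXVJ} use $P=256$ and a resolution of $0.6$\,m. If all bins are allowed, their full dithering is thus necessary for a guarantee on all scenes, whatever the decoder. If targets are confined to the first $63$ bins, that is, to $37.8$\,m, every weight above $1/\sqrt2$ suffices.

\section{Other Receivers}
\label{sec:planks}

The threshold $1/\sqrt2$ is an instance of a covering condition. Fix angles $\phi_1,\dots,\phi_q$, distinct modulo $\pi$, and compact intervals $I_1,\dots,I_q$ of positive lengths. At each antenna, comparator $j$ records
\[
\sign\big(\Re(e^{-\im\phi_j}f_{\bs x}(t_m))-\zeta_{mj}\big),
\]
with independent thresholds $\zeta_{mj}$ uniform on $I_j$. It is unsaturated on the closed strip $S_j=\{w\in\bb C:\Re(e^{-\im\phi_j}w)\in I_j\}$. The constants $C_S,c_S>0$ below depend only on these strips.

\begin{Propn}
\label{prop:planks}
Let $P=\infty$.
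\begin{itemize}
\item[(i)] Suppose that the interiors of the strips cover the closed unit disc. Under \eqref{eq:nu}, with probability at least $1-\eta$, a convex decoder estimates all scenes within $C_S\nu$.
\item[(ii)] Suppose that the closed strips do not cover the closed unit disc, and that $K\ge2$. There is a family of scenes \eqref{eq:family} with $\|\bs y\|\ge c_S$ whose members all produce the same bits with probability at least $1-C_SMe^{-c_SK}$.
\end{itemize}
\end{Propn}

\begin{proof}
(i) Define $\Amap(\bs x)_m$ as the sum of the $q$ bits at time $t_m$, with weights $e^{\im\phi_j}|I_j|/2$. The mean of $\frac{|I_j|}{2}\sign(u-\zeta_{mj})$ is a Lipschitz function of $u$ with derivative $\bs1_{I_j}$. So the expected back projection $\Tmap$ is again the gradient of a convex function, and \eqref{eq:segment} holds with
\[
\cl E_f(h)=\int V(f,h)\ud\mu,\qquad V(w,z)=\sum_{j=1}^q\bs1_{S_j}(w)\,\big(\Re(e^{-\im\phi_j}z)\big)^2 .
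\]
The proof of Prop.~\ref{prop:lpd} applies with $qM$ bits in place of $2M$, after multiplying $\nu$ by $C_S$. By the proof of Thm.~\ref{thm:upper}, it only remains to show that $\cl E_f(h)\ge c_S\|h\|^2$ for $f=f_{\bs u}$, $\bs u\in\cl B$, and $h=f_{\bs d}$, $\bs d\in\bb C^N$.

Let $D_j$ be the closed unit disc minus the interiors of all $S_k$ with $k\ne j$. Then $D_j$ lies in the interior of $S_j$, so these compact sets are pairwise disjoint. Choosing a side of each $S_k$ splits $D_j$ into finitely many disjoint compact convex sets. Hence $\bigcup_jD_j$ has a connected complement. By Runge's theorem, there is a polynomial $R$ with $|R+e^{-2\im\phi_j}|\le1/2$ on $D_j$ for every $j$.

For $w\in D_j$ and $z\in\bb C$,
\[
\Re\big(R(w)z^2\big)\ge-\Re\big(e^{-2\im\phi_j}z^2\big)-\tfrac12|z|^2=\tfrac12|z|^2-2\big(\Re(e^{-\im\phi_j}z)\big)^2 .
\]
Every other point $w$ of the disc lies in two non-parallel strips, so that $V(w,z)\ge c_S|z|^2$. Since $R$ is bounded on the disc, we get $\Re(R(w)z^2)\ge\frac12|z|^2-C_SV(w,z)$ for all $|w|\le1$. We put $w=f(t)$ and $z=h(t)$, integrate, and use $\int R(f)h^2\ud\mu=0$.

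(ii) The uncovered part of the unit disc contains a closed disc with center $w_0\ne0$ and radius $4\rho$, for some $\rho>0$. Every comparator is constant on this small disc. Take $g(t)=|w_0|e^{\im t}$, and $\bs y$ from Lemma~\ref{lem:bump} with $t_0=\arg w_0$. For $|t-t_0|\le2\rho$, $|z|\le\rho$ and $|\omega|\le1$, the point $g(t)+ze^{\im t}+\omega f_{\bs y}(t)$ lies in the small disc. The averaging over $z$ in the proof of Thm.~\ref{thm:lower} then applies, with $2qM$ bits.
\end{proof}

For example, with separate weights on the real and imaginary channels, the critical curve is $\alpha_\rR^2+\alpha_\rI^2=1$. With $\phi_j=\pi j/q$ and $I_j=[-\alpha,\alpha]$, the threshold is $\alpha=\sin(\pi/(2q))$.

\section{Conclusion}

We have located the dithering weight at which worst-case localization from oversampled 1-bit radar data changes from a nearly linear to an exponential cost in the number of targets. It is the weight $1/\sqrt2$ at which the two channels first saturate together. Above it, the positivity of the ranges allows the unsaturated channel to make up for the saturated one.

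Some questions remain. We do not claim that the decay $M^{-1/2}$ is optimal for decoders that know the dithering. Below the threshold, our two bounds on the exponent do not match as $\alpha$ approaches $1/\sqrt2$. The critical weight itself is settled only for continuous sampling. Finally, our results concern noiseless worst-case scenes, so they neither explain nor contradict the value $0.55$ observed in \cite{FXVJ} for two targets in noise.

\appendix

\section{Proof of Prop.~\ref{prop:lpd}}
\label{app:lpd}

The functions $e^{\im nt}$, $n\in[N]$, are orthonormal in $L^2(\mu)$ and bounded by one. The restricted isometry theorem for such systems \cite[Thm.~12.32]{FR} implies that, if $M\ge CK(\ln^4(2N)+\ln(2/\eta))$, then with probability at least $1-\eta/8$,
\begin{equation}
\label{eq:rip}
\|\bs\Phi\bs v\|^2\le2M\|\bs v\|^2\qquad\text{for all }\bs v\in\Sigma_K .
\end{equation}

For $\bs x,\bs v\in\Sigma_K$ with $\|\bs v\|=1$, put $Y_m(\bs x,\bs v)=\Re\big(\Amap(\bs x)_m\overline{f_{\bs v}(t_m)}\big)$. These processes are independent and identically distributed, with mean $\scp{\Tmap(\bs x)}{\bs v}$. Since $|Y_m|\le\sqrt2|f_{\bs v}(t_m)|$, their variance is at most $2$. For $C_1$ large we have $M\nu^2\ge16$, and symmetrization for probabilities \cite[Lemma~2.3.7]{VW} bounds the probability that \eqref{eq:lpd} fails by
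\[
4\,\bb P\Big(\sup_{\bs x,\bs v}\Big|\sum_{m=1}^M\varepsilon_mY_m(\bs x,\bs v)\Big|>\frac{M\nu}4\Big),
\]
where the $\varepsilon_m$ are independent uniform signs.

Condition on the times and the dithering, and assume \eqref{eq:rip}. On a fixed support of size $K$, the $2M$ bits of $\Amap(\bs x)$ are signs of affine functions of $2K$ real variables. They form at most $\sum_{k\le2K}\binom{2M}{k}\le(2M+1)^{2K}$ patterns. So $\Amap$ takes at most $N^K(2M+1)^{2K}$ values on $\Sigma_K$.

For each value, the sum is real-linear in $\bs v$. At the cost of a factor two, we may restrict $\bs v$ to $\frac12$-nets of the unit spheres of the supports, with at most $N^K5^{2K}$ points in total. For each value and each net point, $\sum_mY_m^2\le4M$. By Hoeffding's inequality, the sum exceeds $M\nu/8$ in modulus with probability at most $2e^{-M\nu^2/512}$. The failure probability is thus at most
\[
\frac\eta2+8\big(5N(2M+1)\big)^{2K}e^{-M\nu^2/512},
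\]
which is at most $\eta$ when $C_1$ is large enough. \qed

\section{Proof of Lemma~\ref{lem:bump}}
\label{app:bump}

In this appendix and the next, means, norms and convolutions use the normalized Lebesgue measure on $\bb T$. Let $\ell=\lceil e\pi/\rho\rceil\le10/\rho$ and $j=\lfloor(K-2)/(2\ell)\rfloor\ge\rho K/20-2$. We construct a trigonometric polynomial $\varphi$ of degree at most $j\ell$ such that
\[
\sum_n|\hat\varphi(n)|\le1,\qquad\|\varphi\|^2\ge\frac{\rho}{32\pi},\qquad|\varphi(t)|\le e^{-j}\quad\text{for }2\rho\le|t|\le\pi .
\]
The signal $f_{\bs y}(t)=\rho\,e^{\im(j\ell+2)t}\varphi(t-t_0)$ then has all the required properties.

If $j=0$, take $\varphi=1$. Otherwise, let $J$ be the Jackson-type kernel $|\frac1\ell\sum_{k=0}^{\ell-1}e^{\im kt}|^{2j}$ divided by its mean. That mean is the sum of the squares of at most $j\ell$ numbers adding up to one, so it is at least $1/(j\ell)$. Hence
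\[
0\le J(t)\le j\ell\Big(\frac{\pi}{\ell|t|}\Big)^{2j}\le j\ell\,e^{-2j}\Big(\frac\rho{t}\Big)^2\qquad\text{for }\rho\le|t|\le\pi .
\]
The mass of $J$ outside $[-\rho,\rho]$ is therefore at most $10je^{-2j}/\pi<1/2$.

The function $\Lambda(t)=\max(0,1-|t|/\rho)$ has mean $\rho/(2\pi)$, and its Fourier coefficients are nonnegative with sum one. Take $\varphi=\Lambda*J\ge0$. Since $|\hat J(n)|\le1$, the first property holds. For $2\rho\le|t|\le\pi$,
\[
\varphi(t)\le\frac{\rho}{2\pi}\,j\ell\,e^{-2j}\le2je^{-2j}\le e^{-j}.
\]
Finally, $\varphi$ has mass at least $\rho/(4\pi)$ on $[-2\rho,2\rho]$, an arc of measure $2\rho/\pi$. The Cauchy--Schwarz inequality gives $\|\varphi\|^2\ge\rho/(32\pi)$. \qed

\section{Proof of Thm.~\ref{thm:lower} for Small Weights}
\label{app:small}

Let $\alpha<1/200$ and $K\ge e^{C/\alpha}$. We construct $g$ and $h$ satisfying \eqref{eq:hide} with $\rho=\alpha$. Put $\sigma=2e^{-1/(32\alpha)}$, $r=1-\sigma\ge1/2$, and
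\[
g_0(t)=8\alpha\big[\arctan(re^{\im t})+\artanh(re^{\im t})\big]=16\alpha\sum_{k\ge0}\frac{(re^{\im t})^{4k+1}}{4k+1}.
\]
The coefficients of $g_0$ are nonnegative, with sum at most $8\alpha\ln(2/\sigma)=1/4$.

The real parts of both terms in the bracket have the sign of $\cos t$. If $|\cos t|\ge2\sigma$, then $2r|\cos t|\ge1-r^2$, and \eqref{eq:arctan} gives $|\Re g_0(t)|\ge\pi\alpha$. Since $g_0(t+\pi/2)=\im g_0(t)$, we also have $|\Im g_0(t)|\ge\pi\alpha$ if $|\sin t|\ge2\sigma$.

Let $g$ be the part of $g_0$ with frequencies at most $K/2$. Then $|g|\le1/4\le1-2\rho$, and $|g-g_0|\le16\alpha e^{-\sigma K/2}/\sigma\le\alpha/10$ for $C$ large. Consequently,
\[
\min(|g_\rR|,|g_\rI|)>3\alpha=\alpha+2\rho\qquad\text{whenever }|\sin2t|\ge4\sigma .
\]

Next, let $j=\lfloor K/32\rfloor$ and
\[
\varphi(t)=\sum_{k=j}^{2j-1}\binom{2j-1}{k}(\sin^22t)^k(\cos^22t)^{2j-1-k}.
\]
We have $0\le\varphi\le1$ and $\varphi(t+\pi/4)=1-\varphi(t)$, so $\varphi$ has mean $1/2$. Where $|\sin2t|<4\sigma$,
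\[
\varphi(t)\le(2|\sin2t|)^{2j}\le(8\sigma)^{2j}\le e^{-j/(32\alpha)}=:\beta .
\]
The spectrum of $\varphi$ lies in an interval of $16j-7\le K/2$ integers. For a suitable integer $n_0$, the spectrum of $h(t)=\alpha e^{\im n_0t}\varphi(t)$ thus lies in $(K/2,K]$. The pair $(g,h)$ satisfies \eqref{eq:hide}, with $\|h\|\ge\alpha/2$ and $\beta\le e^{-cK/\alpha}$. \qed

\footnotesize
\begin{thebibliography}{99}

\bibitem{FXVJ} T.~Feuillen, C.~Xu, L.~Vandendorpe and L.~Jacques, ``1-bit localization scheme for radar using dithered quantized compressed sensing,'' arXiv:1806.05408, 2018.

\bibitem{XJ} C.~Xu and L.~Jacques, ``Quantized compressive sensing with RIP matrices: the benefit of dithering,'' \emph{Information and Inference}, vol.~9, 2020.

\bibitem{FXLVJ} T.~Feuillen, C.~Xu, J.~Louveaux, L.~Vandendorpe and L.~Jacques, ``Quantity over quality: dithered quantization for compressive radar systems,'' \emph{IEEE Radar Conference}, 2019.

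\bibitem{BarDavid} I.~Bar-David, ``An implicit sampling theorem for bounded bandlimited functions,'' \emph{Information and Control}, vol.~24, 1974.

\bibitem{DM1} S.~Dirksen and S.~Mendelson, ``Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing,'' \emph{J. Eur. Math. Soc.}, vol.~23, 2021.

\bibitem{DM2} S.~Dirksen and S.~Mendelson, ``Robust one-bit compressed sensing with partial circulant matrices,'' arXiv:1812.06719, 2018.

\bibitem{WW} A.~J. Weinstein and M.~B. Wakin, ``Recovering a clipped signal in Sparseland,'' arXiv:1110.5063, 2011.

\bibitem{FN} S.~Foucart and T.~Needham, ``Sparse recovery from saturated measurements,'' \emph{Information and Inference}, vol.~6, 2017.

\bibitem{Alharbi} W.~Alharbi, D.~Freeman, D.~Ghoreishi, B.~Johnson and N.~L. Randrianarivony, ``Declipping and the recovery of vectors from saturated measurements,'' arXiv:2402.03237, 2024.

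\bibitem{AFRT} P.~Abdalla, D.~Freeman, J.~P.~G. Ramos and M.~A. Taylor, ``On sharp stable recovery from clipped and folded measurements,'' arXiv:2506.20054, 2025.

\bibitem{LM} H.~J. Landau and W.~L. Miranker, ``The recovery of distorted band-limited signals,'' \emph{J. Math. Anal. Appl.}, vol.~2, 1961.

\bibitem{AHW} P.~Auer, M.~Herbster and M.~K. Warmuth, ``Exponentially many local minima for single neurons,'' \emph{Advances in Neural Information Processing Systems}, vol.~8, 1995.

\bibitem{JN} A.~Juditsky and A.~Nemirovski, ``Signal recovery by stochastic optimization,'' \emph{Automation and Remote Control}, vol.~80, 2019.

\bibitem{NRWY} S.~Negahban, P.~Ravikumar, M.~J. Wainwright and B.~Yu, ``A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers,'' \emph{Statistical Science}, vol.~27, 2012.

\bibitem{Riesz} M.~Riesz, ``Sur les fonctions conjugu\'ees,'' \emph{Math. Z.}, vol.~27, 1928.

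\bibitem{HS} H.~Helson and G.~Szeg\H{o}, ``A problem in prediction theory,'' \emph{Ann. Mat. Pura Appl.}, vol.~51, 1960.

\bibitem{Nazarov} F.~L. Nazarov, ``Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type,'' \emph{Algebra i Analiz}, vol.~5, 1993. See also O.~Friedland, arXiv:2606.24823, Cor.~1.3.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\end{thebibliography}

\end{document}
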